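\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gE}{\gamma_{\mathrm E}}

\title{Gamma Processes, Stick-Breaking, and Optimal Finite Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stick-breaking construction of Roychowdhury and Kulis produces a gamma process in infinitely many rounds, and must be cut off before it can be used for inference. For this construction and its successors, the resulting error in the law of the data decays at best exponentially in the number of atoms kept. In this paper we give an explicit construction with finitely many rounds whose error is \emph{doubly} exponentially small. For the Gamma-Poisson model with concentration $\theta$, an average of $\Lambda$ atoms yields total variation error $\exp\{-\kappa e^{\Lambda/\theta}+O(\Lambda)\}$, where $\kappa$ has a closed form for every sample size. We then prove that no random measure with $\Lambda$ atoms on average does better, even in the constant $\kappa$. This determines the least expected number of atoms needed for a given accuracy up to a vanishing additive term. Finally, we adapt the construction to a fixed truncation level $K$, where it attains the optimal error $(e\lambda/K)^{K}e^{O(\log^2K)}$, with $\lambda$ the expected number of observed features.
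\end{abstract}

\section{Introduction}
The gamma process is a standard prior for latent count matrices, rankings and random graphs. It has infinitely many atoms, so variational methods and blocked samplers replace it with a finite random measure. Their cost grows with the number of atoms of the replacement. Its quality is usually measured by the total variation distance between the laws of $N$ observations under the two priors.

Roychowdhury and Kulis \cite{rk} showed that the gamma process can be built in rounds, each contributing a Poisson number of atoms with simple independent weights. They also bounded the error of stopping early. For concentration $\theta$ and rate $c$, their bound needs about $\theta\log(N/c)+\theta\log(1/\eps)$ atoms or more to certify accuracy $\eps$. A cost of order $\log(1/\eps)$ is in fact incurred by every method that deletes or merges atoms of the process (Proposition~\ref{prop:trunc}).

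In this paper we replace $\log(1/\eps)$ by $\log\log(1/\eps)$ and show that nothing further can be gained. We stop the stick-breaking at a chosen depth and substitute $m$ \emph{closing rounds} for the infinite remainder. Their weights are rescaled zeros of a Laguerre polynomial. The expected number of atoms in these rounds grows only like $\theta\log m$ (Theorem~\ref{thm:con}), while the error falls geometrically in $m$ (Theorem~\ref{thm:err}). We then prove a lower bound that applies to every finite random measure (Theorem~\ref{thm:low}). The bounds match (Theorem~\ref{thm:opt}): as $\eps\to0$, the least expected number of atoms is
\begin{equation}\label{eq:kappa}
\theta\log\frac{\log(1/\eps)}{\kappa}+o(1),\qquad
\kappa=\frac{2c\,e^{-\gE}\operatorname{arccosh}(1+c/N)}{\sqrt{c(c+2N)}},
\end{equation}
where $\gE$ is Euler's constant. This holds for fixed $N$, and also for growing $N$ provided $\log\log(N+2)=o(\log(1/\eps))$. Finally we treat a fixed bound $K$ on the number of atoms, and improve the known geometric error to an optimal factorial one (Theorem~\ref{thm:cap}).

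\noindent\textbf{Related Work.} Campbell et al.\ \cite{chhb} extended the theorem of \cite{rk} to a class of completely random measures and improved its error bound by a factor of two. They also analyzed the series of Ferguson and Klass \cite{fk} and Bondesson \cite{bond}. For the latter, $K$ atoms give error at most $(N\theta/c)(\theta/(1+\theta))^K$. Further series appear in \cite{lmc}, and Zhang and Dassios \cite{zd} merge the small atoms into a single one. All of these truncations fall under Proposition~\ref{prop:trunc}. For approximations with i.i.d.\ weights, Nguyen et al.\ \cite{nguyen} obtain error bounds polynomial in $1/K$. They also derive a lower bound by counting observed features, as we do in the easy half of Theorem~\ref{thm:cap}.

Replacing small jumps by a moment-matched compound Poisson process is an idea from the simulation of L\'evy-driven equations \cite{tankov,kot}, where \cite{kot} also optimizes an error bound at fixed jump intensity. Gaussian quadrature is applied to L\'evy processes in \cite{hk}, and Milesis and Zheng \cite{mz} discretize the gamma L\'evy measure by the Gauss--Laguerre rule in order to match moments. Our closing rounds use an exponentially tilted version of this discretization. The tilt gives up exact moment matching and is what attains the constant $\kappa$. Geometric rates for scaled Gauss--Laguerre rules on exponentials are studied in \cite{prc}, and we claim no novelty for the quadrature facts in Section~\ref{sec:quad}. Work on best approximation by finite mixtures, such as \cite{mwy}, counts the support points of a mixing distribution. That count corresponds to our $m$ and not to the number of atoms. Our lower bound uses a linear statistic of the kind used to estimate unseen species \cite{gt,osw}. Damped and rescaled Laguerre polynomials have appeared before in lower bounds for Poisson empirical Bayes \cite{pw,kpt}. We are not aware of an earlier doubly exponential error bound for a finite approximation of the gamma process, or of a matching lower bound.

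\section{Background}
\subsection{Completely random measures and the Gamma-Poisson model}
Fix a diffuse probability measure $P_0$ on a standard Borel space $\Omega$. Let $\nu$ be a measure on $(0,\infty)$ with $\int\min(p,1)\,\nu(dp)<\infty$. We write $\mathrm{CRM}(\nu)$ for the law of $\sum_kp_k\delta_{\omega_k}$, where $\{(\omega_k,p_k)\}$ is a Poisson process with rate measure $P_0\otimes\nu$ \cite{kingman}. Its Laplace exponent is $\psi(s)=\int(1-e^{-sp})\,\nu(dp)$, for $\operatorname{Re}s\ge0$. Fix $\theta,c>0$, and for $a>0$ put
\[
\nu_a(dp)=\theta p^{-1}e^{-ap}\,dp .
\]
Throughout, $G\sim\mathrm{CRM}(\nu_c)$ is the gamma process. Its exponent is $\theta\log(1+s/c)$.

A \emph{finite prior} is any random measure $G'=\sum_{k=1}^{M}p_k\delta_{\omega_k}$ with $M<\infty$, positive weights and distinct locations. We write $\#G'=M$. The joint law of $M$, the weights and the locations is arbitrary, and may depend on $N$.

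Given the prior, the observations $X_1,\dots,X_N$ place independent counts $X_r(\omega_k)\sim\mathrm{Poisson}(p_k)$ on its atoms. We denote by $d_N(G,G')$ the total variation distance between the marginal laws of $(X_1,\dots,X_N)$ under $G$ and under $G'$. This distance can only decrease when the counts are passed through a further likelihood, such as the factor model of \cite{rk}.

A \emph{feature} is a location whose total $n(\omega)=\sum_rX_r(\omega)$ is positive, and $D$ denotes the number of features. Under $\mathrm{CRM}(\nu)$, the marking theorem shows that the features with totals $n=1,2,\dots$ form independent Poisson processes with rates $\lambda_nP_0$, where
\begin{equation}\label{eq:gf}
\lambda_n=\int e^{-Np}\frac{(Np)^n}{n!}\,\nu(dp),\qquad
\sum_{n\ge1}\lambda_nz^n=\psi(N)-\psi(N(1-z))\quad(|z|\le1).
\end{equation}
In particular, under $G$ we have $D\sim\mathrm{Poisson}(\lambda)$ with $\lambda=\theta\log(1+N/c)$.

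Each total is split among the $N$ observations by a uniform multinomial draw, whatever the weights are. Let $\tilde G\sim\mathrm{CRM}(\tilde\nu)$ have rates $\tilde\lambda_n$. Coupling the feature processes through their common part, of rate $\min(\lambda_n,\tilde\lambda_n)$, gives
\begin{equation}\label{eq:tv}
d_N(G,\tilde G)\le\sum_{n\ge1}|\lambda_n-\tilde\lambda_n| .
\end{equation}

\subsection{Stick-breaking for the gamma process}
Theorem~1 of \cite{rk} states that if $\alpha\gamma=\theta$, then $G$ has the law of
\begin{equation}\label{eq:rk}
\sum_{i=1}^{\infty}\sum_{j=1}^{C_i}E_{ij}e^{-T_{ij}}\delta_{\omega_{ij}},
\end{equation}
with independent $C_i\sim\mathrm{Poisson}(\gamma)$, $E_{ij}\sim\mathrm{Exp}(c)$, $T_{ij}\sim\mathrm{Gamma}(i,\alpha)$ and $\omega_{ij}\sim P_0$. Stopping after $R$ rounds leaves $\Lambda=\gamma R$ atoms on average. The error bound of \cite{rk}, as sharpened in \cite{chhb}, is $d_N\le1-e^{-\beta_R}$, where
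\begin{equation}\label{eq:rkbound}
\beta_R=\frac{N\theta}{c}\Big(\frac{\alpha}{1+\alpha}\Big)^R\ \ge\ \frac{N\theta}{c}\,e^{-\Lambda/\theta}.
\end{equation}
The $\mathrm{Gamma}(i,\alpha)$ densities sum over $i$ to $\alpha$. Hence the depths $T_{ij}$ form a Poisson process of rate $\theta$ on $(0,\infty)$.

\subsection{Gauss--Laguerre quadrature}\label{sec:quad}
We use the following classical facts \cite[Chapters 3 and 5]{szego}. The Laguerre polynomials are defined by
\begin{equation}\label{eq:lag}
\sum_{k\ge0}L_k(x)u^k=\frac1{1-u}\exp\Big(-\frac{xu}{1-u}\Big),\qquad|u|<1 .
\end{equation}
They are orthonormal for $e^{-x}dx$ on $(0,\infty)$. They satisfy $L_k(0)=1$, $xL_k'=k(L_k-L_{k-1})$ and $L_k'=-\sum_{j<k}L_j$. The zeros $x_1,\dots,x_m$ of $L_m$ are positive and simple. There are weights $w_i>0$ such that $\sum_iw_iP(x_i)=\int_0^\infty P(x)e^{-x}dx$ for every polynomial $P$ of degree less than $2m$. We write $H_m=\sum_{k=1}^m1/k$.

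\begin{lem}\label{lem:quad}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] $\displaystyle\sum_i\frac{w_i}{x_i}=\int_0^\infty\frac{1-L_m(x)^2}{x}\,e^{-x}dx=H_m$.
\item[(ii)] For $t>0$ we have $\sum_iw_ie^{(1-t)x_i}\le1/t$.
\item[(iii)] For $\operatorname{Re}t>0$ define $F(t)=\log t-\sum_i(w_i/x_i)(1-e^{(1-t)x_i})$. Then
\[
F(t)=\sum_{k>2m}f_k\Big(\frac{t-1}{t+1}\Big)^k\qquad\text{with }|f_k|\le7 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) The first equality holds because $(1-L_m^2)/x$ is a polynomial of degree $2m-1$. Next,
\[
\frac{L_{k-1}^2-L_k^2}{x}=\frac1k\,(L_{k-1}+L_k)\sum_{j<k}L_j
\]
has integral $1/k$ against $e^{-x}dx$. Summing over $k\le m$ gives the second equality.

(ii) Let $P$ be the polynomial of degree less than $2m$ that agrees with $e^{(1-t)x}$ in value and derivative at every $x_i$. The $2m$-th derivative of $e^{(1-t)x}$ is nonnegative, so the Hermite remainder formula gives $P(x)\le e^{(1-t)x}$. The sum therefore equals $\int_0^\infty Pe^{-x}dx\le1/t$.

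(iii) We have $F(1)=0$ and $F'(t)=1/t-\sum_iw_ie^{(1-t)x_i}$. For $0\le k<2m$,
\[
F^{(k+1)}(1)=(-1)^k\Big(k!-\sum_iw_ix_i^k\Big)=0 .
\]
Thus $f(\zeta)=F\big(\frac{1+\zeta}{1-\zeta}\big)$ is analytic in the unit disc, with Taylor series $\sum_{k>2m}f_k\zeta^k$. By (ii), $|F'(t)|\le2/\operatorname{Re}t$. For $t=\frac{1+\zeta}{1-\zeta}$ we have $\operatorname{Re}t=(1-|\zeta|^2)/|1-\zeta|^2$ and $|dt/d\zeta|=2/|1-\zeta|^2$. Hence $|f'(\zeta)|\le4/(1-|\zeta|^2)$. For $k\ge3$, Cauchy's estimate on the circle of radius $r=1-1/k$ gives
\[
|f_k|\le\frac{4}{k\,r^{k-1}(1-r^2)}\le\frac{4e}{2-1/k}\le\frac{12e}{5}<7 .\qedhere
\]
\end{proof}

\section{A Terminating Construction of the Gamma Process}
\subsection{Construction and proof of correctness}
We keep the atoms of \eqref{eq:rk} whose depth $T_{ij}$ is at most $\tau$. These form a single round with uniformly distributed depths. In place of all the deeper atoms we add $m$ closing rounds.

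\begin{thm}\label{thm:con}
Let $\tau\ge0$, $m\ge1$, $a=ce^\tau$ and $b\ge a$. Define
\begin{equation}\label{eq:con}
G_{\tau,m}=\sum_{j=1}^{C_0}E_je^{-T_j}\delta_{\omega_{0j}}
+\sum_{i=1}^{m}\sum_{j=1}^{C_i}\frac{x_i}{b}\,\delta_{\omega_{ij}},
\end{equation}
where all variables are independent, $C_0\sim\mathrm{Poisson}(\theta\tau)$, $E_j\sim\mathrm{Exp}(c)$, $T_j\sim\mathrm{Unif}[0,\tau]$, $\omega_{ij}\sim P_0$, and
\[
C_i\sim\mathrm{Poisson}(\gamma_i),\qquad\gamma_i=\theta\,\frac{w_i}{x_i}\,e^{(1-a/b)x_i}\qquad(1\le i\le m).
\]
Then $G_{\tau,m}\sim\mathrm{CRM}(\tilde\nu)$ with $\tilde\nu=\nu_c-\nu_a+\sum_i\gamma_i\delta_{x_i/b}$. Its number of atoms is Poisson, with
\begin{equation}\label{eq:size}
\E\,\#G_{\tau,m}\le\theta\big(\log(b/c)+H_m\big).
\end{equation}
For any fixed $\tau$ and $b$, its Laplace functional converges as $m\to\infty$ to that of the gamma process $G$, at every bounded measurable function $\xi\ge0$.
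\end{thm}
\begin{proof}
Each round is a marked Poisson process. The weights in the first sum have intensity
\[
\theta\int_0^\tau ce^{t}\exp(-ce^tp)\,dt=\theta\,\frac{e^{-cp}-e^{-ap}}{p},
\]
which is the density of $\nu_c-\nu_a$. Superposition gives the stated $\tilde\nu$.

By parts (i) and (ii) of Lemma~\ref{lem:quad},
\[
\frac1\theta\sum_i\gamma_i=\sum_i\frac{w_i}{x_i}+\int_{a/b}^1\sum_iw_ie^{(1-t)x_i}\,dt\le H_m+\log\frac ba .
\]
Adding $\E C_0=\theta\log(a/c)$ to $\sum_i\gamma_i$ gives \eqref{eq:size}.

Let $\psi$ and $\tilde\psi$ be the exponents of $G$ and $G_{\tau,m}$. For $\operatorname{Re}s\ge0$,
\begin{equation}\label{eq:psi}
\begin{split}
\psi(s)-\tilde\psi(s)&=\theta\log\Big(1+\frac sa\Big)-\sum_i\gamma_i\big(1-e^{-sx_i/b}\big)\\
&=\theta F\Big(\frac{a+s}{b}\Big)-\theta F\Big(\frac ab\Big).
\end{split}
\end{equation}
By Lemma~\ref{lem:quad}(iii), this tends to zero as $m\to\infty$, uniformly for $0\le s\le\sup\xi$. The last claim follows because $\E\exp(-\int\xi\,dG_{\tau,m})=\exp(-\int\tilde\psi(\xi)\,dP_0)$, and likewise for $G$.
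\end{proof}

Like \eqref{eq:rk}, the construction uses only independent draws from standard distributions. The numbers $x_i$ and $w_i$ depend on $m$ alone, and no L\'evy tail has to be inverted.

\subsection{Truncation analysis}
We now tune $b$ to the sample size. For the rest of the paper we take
\begin{equation}\label{eq:tune}
\cosh\varphi_a=1+\frac aN\quad(\varphi_a>0),\qquad b=b_a=N\sinh\varphi_a=\sqrt{a(a+2N)} .
\end{equation}
Put $q=e^{-\varphi_a}$ and $B(z)=(q-z)/(1-qz)$. The map $B$ is an involution that preserves the unit disc and the unit circle. The reason for the choice \eqref{eq:tune} is the identity
\begin{equation}\label{eq:mob}
t=\frac{a+N(1-z)}{b}=\frac{\cosh\varphi_a-z}{\sinh\varphi_a}
\quad\Longrightarrow\quad
\frac{t-1}{t+1}=\frac{q-z}{q^{-1}-z}=qB(z).
\end{equation}
So the expansion variable of Lemma~\ref{lem:quad} has constant modulus $q$ on the circle $|z|=1$.

\begin{thm}\label{thm:err}
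For all $N\ge1$, $\tau\ge0$ and $m\ge1$,
\[
d_N(G,G_{\tau,m})\le7\,\frac{N\theta}{a}\sqrt{2m+1}\;e^{-2m\varphi_a}.
\]
In particular, if $a=\max(c,N)$, then $d_N(G,G_{\tau,m})\le7\theta\,8^{-m}$.
\end{thm}
\begin{proof}
Combining \eqref{eq:gf}, \eqref{eq:psi}, \eqref{eq:mob} and Lemma~\ref{lem:quad}(iii), we obtain
\begin{equation}\label{eq:diff}
\sum_{n\ge1}(\lambda_n-\tilde\lambda_n)z^n=\text{const}-\theta\sum_{k>2m}f_kq^kB(z)^k,
\end{equation}
with uniform convergence on $|z|\le1$. Write $B(z)^k=\sum_{n\ge0}u_{kn}z^n$. Since $|B|=1$ on the unit circle and $B'(z)=-(1-q^2)/(1-qz)^2$, Parseval's identity gives $\sum_nu_{kn}^2=1$ and
\[
\sum_nn^2u_{kn}^2=k^2(1-q^2)^2\sum_{n\ge0}(n+1)^2q^{2n}=k^2\,\frac{1+q^2}{1-q^2}\le\frac{k^2}{1-q}.
\]
Carlson's inequality \cite{carlson} states that $(\sum_{n\ge1}v_n)^4\le\pi^2\sum_{n\ge1}v_n^2\sum_{n\ge1}n^2v_n^2$ for $v_n\ge0$. It yields $\sum_{n\ge1}|u_{kn}|\le\sqrt{\pi k}\,(1-q)^{-1/4}$.

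Next, the bound $2m+1+j\le(2m+1)(1+j)$ and the Cauchy--Schwarz inequality give
\[
\sum_{k>2m}\sqrt k\,q^k\le\sqrt{2m+1}\,q^{2m+1}\sum_{j\ge0}\sqrt{1+j}\,q^j\le\frac{\sqrt{2m+1}\,q^{2m+1}}{(1-q)^{3/2}} .
\]
Comparing coefficients in \eqref{eq:diff} and using \eqref{eq:tv}, we find
\[
d_N(G,G_{\tau,m})\le7\sqrt\pi\,\theta\sqrt{2m+1}\;q^{2m}\,\frac{q}{(1-q)^2}.
\]
Here $q/(1-q)^2=1/(2\cosh\varphi_a-2)=N/(2a)$ and $\sqrt\pi<2$, which proves the first claim.

If $a\ge N$, then $q^2\le7-4\sqrt3$. The second claim follows from $2m+1\le3^m$ and $\sqrt3\,(7-4\sqrt3)<1/8$.
\end{proof}

As an example, take $\theta=1$, $a=N\ge c$ and $m=10$. The error is then below $1.2\times10^{-10}$, with at most $\log(N/c)+3.5$ atoms on average. The bound \eqref{eq:rkbound} needs more than $\log(N/c)+22$ atoms for the same guarantee.

We next show that the earlier methods are limited in their actual error, and not only in the bounds proved for them.

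\begin{prop}\label{prop:trunc}
Let a finite prior $G'$ be obtained from $G$ in one of two ways: by deleting atoms, or by partitioning the atoms into groups and replacing each group with one atom carrying its total weight. The rule may be random and may depend on $G$. If $\E\,\#G'\le\Lambda$, then
\[
d_N(G,G')\ge\Big(\frac N{c+N}\Big)^2\exp\Big\{-2-\frac{2e^\lambda(\Lambda+1)}\theta\Big\}.
\]
\end{prop}
\begin{proof}
Put $v_0=\exp\{-1-e^\lambda(\Lambda+1)/\theta\}$ and $\eta=v_0/(c+N)$. The claim is that $d_N\ge(N\eta)^2$. Let $W=G(\Omega)$ and $M=\#G'$, and let $J$ be the number of weights of $G$ that exceed $\eta$. The Mecke formula for Poisson processes gives
\[
\E[e^{-NW}J]=e^{-\lambda}\theta\int_{v_0}^\infty\frac{e^{-v}}v\,dv\ge e^{-\lambda}\theta\Big(\log\frac1{v_0}-1\Big)=\Lambda+1 .
\]
Hence $\E[e^{-NW}(J-M)]\ge1$.

Deletion removes mass at least $\eta(J-M)$. The probability of observing no feature, which is $\E e^{-NW}$ under $G$, therefore increases by at least $N\eta\,\E[e^{-NW}(J-M)]\ge N\eta\ge(N\eta)^2$.

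Merging preserves $W$ and increases $\sum_kp_k^2$ by at least $2\eta^2(J-M)$. The probability of observing exactly one feature, with total two, is $\E[e^{-NW}N^2\sum_kp_k^2/2]$. It therefore increases by at least $(N\eta)^2$.
\end{proof}

\section{Optimality Among All Finite Priors}
In this section $\varphi=\varphi_c$, $b=b_c$ and $q=e^{-\varphi}$. We write
\[
\Lambda_m=\theta\big(\log(b/c)+H_m\big)
\]
for the bound \eqref{eq:size} at $\tau=0$. The constant in \eqref{eq:kappa} is $\kappa=2c\varphi e^{-\gE}/b$.

\subsection{A statistic that counts atoms}
We look for a function of the data whose mean never exceeds the expected number of atoms of the prior, but equals $\Lambda_m$ under the gamma process. We build it from
\[
g(p)=L_m(bp)^2e^{-(b-c)p}\ge0 .
\]
By Frullani's integral and Lemma~\ref{lem:quad}(i),
\begin{equation}\label{eq:gint}
\int(1-g)\,d\nu_c=\theta\int_0^\infty\frac{e^{-cp}-e^{-bp}}p\,dp+\theta\int_0^\infty\frac{1-L_m(bp)^2}p\,e^{-bp}dp=\Lambda_m .
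\end{equation}
The next lemma shows that $g(p)$ has a bounded unbiased estimator.

\begin{lem}\label{lem:h}
There is a real sequence $h$ with $h(0)=1$ such that, for all $p\ge0$,
\[
g(p)=\sum_{n\ge0}h(n)\,e^{-Np}\frac{(Np)^n}{n!},\qquad
\sup_n|h(n)|\le A:=(1+\lambda/\theta)^2e^{2m\varphi}.
\]
\end{lem}
\begin{proof}
Let $U$ and $V$ be independent and uniform on the circle $|u|=q$. For $u$ on this circle put $z(u)=B(u/q)$. Then $|z(u)|=1$ and $qB(z(u))=u$, so \eqref{eq:mob} gives
\[
b\,\frac{1+u}{1-u}-c=N(1-z(u)).
\]
Cauchy's formula applied to \eqref{eq:lag} now yields
\[
L_m(bp)\,e^{-(b-c)p/2}=\E\Big[\frac{U^{-m}}{1-U}\,e^{-Np(1-z(U))/2}\Big].
\]
Multiply this by the same identity for $V$, and put $Z=(z(U)+z(V))/2$. Expanding $e^{NpZ}$ gives the required representation, with
\[
h(n)=\operatorname{Re}\,\E\Big[\frac{(UV)^{-m}}{(1-U)(1-V)}\,Z^n\Big].
\]
Setting $p=0$ shows that $h(0)=g(0)=1$. Since $|Z|\le1$, we have $|h(n)|\le q^{-2m}(\E|1-U|^{-1})^2$.

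Finally, apply Parseval's identity to $(1-u)^{-1/2}$ and use $\binom{2k}k4^{-k}\le k^{-1/2}$. This gives
\[
\E|1-U|^{-1}\le1+\sum_{k\ge1}\frac{q^{2k}}k=1+\log\frac1{1-q^2}\le1+\log\Big(1+\frac Nc\Big)=1+\frac\lambda\theta,
\]
because $q^2\le q=N/(c+N+b)\le N/(c+N)$.
\end{proof}

\subsection{The lower bound}
\begin{thm}\label{thm:low}
Let $0<\eps\le1$, and let $G'$ be any finite prior with $d_N(G,G')\le\eps$. Then for every $m\ge1$,
\[
\E\,\#G'\ge\Lambda_m-216\,\Big(1+\lambda+\log\frac1\eps\Big)\Big(1+\frac\lambda\theta\Big)^2\eps\,e^{2m\varphi}.
\]
\end{thm}
\begin{proof}
A subscript on $\E$ or $\PP$ indicates the prior that generates the data. Define
\[
S=\sum_{\text{features }\omega}\big(1-h(n(\omega))\big),
\]
so that $|S|\le2AD$. By \eqref{eq:gf}, Lemma~\ref{lem:h} and \eqref{eq:gint},
\[
\E_GS=\sum_{n\ge1}\lambda_n(1-h(n))=\Lambda_m .
\]
Given a finite measure with weights $p_1,\dots,p_M$, the conditional mean of $S$ is $\sum_k(1-g(p_k))\le M$. Since $S$ is unbounded, we must control its tails before comparing the two means.

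Put $y=8(1+\lambda+\log(1/\eps))$. Then $y\ge8$, $y\ge8\lambda$ and $e^{-y/4}\le\eps/7$. Markov's inequality for $e^D$ gives
\[
\PP_G(D>y/2)\le e^{(e-1)\lambda-y/2}\le e^{-y/4}\le\eps/7 .
\]
Given $G'$, the count $D$ is a sum of independent Bernoulli variables with total mean $\mu=\sum_k(1-e^{-Np_k})$. If $\mu>y$, Chebyshev's inequality shows that $D>y/2$ with conditional probability at least $1-4/\mu\ge1/2$. Therefore
\[
\PP(\mu>y)\le2\,\PP_{G'}(D>y/2)\le2(\eps+\eps/7).
\]
Let $G''=G'$ if $\mu\le y$, and $G''=0$ otherwise. Then
\[
d_N(G,G'')\le23\eps/7,\qquad\E_{G''}S\le\E\,\#G' .
\]

Under both $G$ and $G''$ we have $\E e^D\le e^{(e-1)y}$. Let $\bar S$ be $S$ clipped to the interval $[-4Ay,4Ay]$. Then $|S-\bar S|\le2A(D-2y)_+\le2Ae^{D-2y}$. So under both priors
\[
\E|S-\bar S|\le2Ae^{(e-3)y}\le2Ae^{-y/4}\le2A\eps/7 .
\]
The range of $\bar S$ has length $8Ay$. Consequently
\[
\Lambda_m-\E\,\#G'\le\E_GS-\E_{G''}S\le8Ay\cdot\frac{23\eps}7+\frac{4A\eps}7\le27Ay\eps,
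\]
which is the stated bound.
\end{proof}

\subsection{The optimal rate}
Theorems~\ref{thm:con} and~\ref{thm:err} at $\tau=0$ involve the same size $\Lambda_m$ and the same exponent $2m\varphi$ as Theorem~\ref{thm:low}. We can therefore identify the optimum. With infima taken over all finite priors, define
\[
\eps^*(\Lambda)=\inf\{d_N(G,G'):\E\,\#G'\le\Lambda\},\qquad
\Lambda^*(\eps)=\inf\{\E\,\#G':d_N(G,G')\le\eps\}.
\]

\begin{thm}\label{thm:opt}
\begin{enumerate}
\item[(a)] For fixed $N$, $\theta$ and $c$, as $\Lambda\to\infty$,
\[
\eps^*(\Lambda)=\exp\big\{-\kappa e^{\Lambda/\theta}+O(\Lambda)\big\}.
\]
\item[(b)] For $\eps<1/e$ put $\rho=\log(1/\eps)$ and $\ell=\log\rho+\log\log(N+2)$. There is a constant $C$, depending only on $\theta$ and $c$, such that whenever $\rho\ge C(1+\ell)$,
\[
\Big|\Lambda^*(\eps)-\theta\log\frac\rho\kappa\Big|\le\frac{C\ell}\rho .
\]
\end{enumerate}
In both parts the upper bound is attained by the construction \eqref{eq:con}.
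\end{thm}
\begin{proof}
We use the estimate $0\le H_m-\log m-\gE\le1/m$.

(a) Choose $m$ with $\Lambda_m\le\Lambda<\Lambda_{m+1}$. Then $2m\varphi=\kappa e^{\Lambda/\theta}+O(1)$ and $\log m=O(\Lambda)$. By Theorems~\ref{thm:con} and~\ref{thm:err}, the prior $G_{0,m}$ is admissible and has error $O(\sqrt m\,e^{-2m\varphi})$.

Conversely, suppose that an admissible prior had error at most $m^{-3}e^{-2m\varphi}$. Theorem~\ref{thm:low}, with $m+2$ in place of $m$, would give
\[
\frac\theta{m+2}\le\Lambda_{m+2}-\Lambda=O(m^{-2}).
\]
This is impossible for large $m$.

(b) All implied constants below depend only on $\theta$ and $c$. By taking $C$ large, we may assume that $\rho$ is large and $\ell/\rho$ is small.

For the lower bound, take $m=\lfloor(\rho-4\ell)/(2\varphi)\rfloor$. Since $\varphi\le\operatorname{arccosh}(1+c)$, we have $m\ge1$ and $2m\varphi=\rho+O(\ell)$. Hence $\Lambda_m\ge\theta\log(\rho/\kappa)-O(\ell/\rho)$. The term subtracted in Theorem~\ref{thm:low} is $O(\rho\log^3(N+2)\,e^{-4\ell})=O(\rho^{-3})$.

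For the upper bound, take $a=\max(c,N/\rho)$ and $m=\lceil(\rho+3\log\rho)/(2\varphi_a)\rceil$. Since $1/\rho\le a/N\le\max(c,1)$, we have $\rho^{-1/2}\le\varphi_a=O(1)$. Thus $m=O(\rho^{3/2})$ and $1/m=O(1/\rho)$. Theorem~\ref{thm:err} bounds the error by $O(\rho\cdot\rho^{3/4}\cdot\rho^{-3})\,\eps\le\eps$. By \eqref{eq:size} and \eqref{eq:tune},
\[
\E\,\#G_{\tau,m}\le\theta\Big(\log\frac{N\rho}{2c}+\log\frac{\sinh\varphi_a}{\varphi_a}+\gE\Big)+O\Big(\frac{\log\rho}\rho\Big).
\]
With $\varphi$ in place of $\varphi_a$, the main term is exactly $\theta\log(\rho/\kappa)$. If $a=c$, we are done. Otherwise $c/N<a/N=1/\rho$, so $\log(\sinh\varphi_a/\varphi_a)$ and $\log(\sinh\varphi/\varphi)$ are both $O(1/\rho)$.
\end{proof}

Part (b) covers, for example, every accuracy $\eps=N^{-s}$ with $s>0$. Some restriction on $N$ is necessary. For fixed $\eps$, replacing the prior by zero with probability $\eps/2$ saves of order $\eps\log N$ atoms on average.

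\section{A Fixed Truncation Level}
Variational algorithms usually allocate a fixed number $K$ of atoms. Let $\eps_K$ be the infimum of $d_N(G,G')$ over finite priors with $\#G'\le K$ almost surely. To meet this constraint we keep the atom distribution of Theorem~\ref{thm:con} and change the law of the number of atoms. The new law is chosen so that the number of \emph{observed} atoms has Poisson probabilities, up to normalization, almost all the way to $K$.

\begin{thm}\label{thm:cap}
Let $\Pi\sim\mathrm{Poisson}(\lambda)$. For all $N,K,m\ge1$,
\[
\PP(\Pi>K)\le\eps_K\le\PP\big(\Pi>K-4\theta(1+H_m)\big)+14\,\theta\,8^{-m}.
\]
In particular, for fixed $N$, $\theta$ and $c$, we have $\eps_K=(e\lambda/K)^Ke^{O(\log^2K)}$ as $K\to\infty$.
\end{thm}
\begin{proof}
The lower bound holds because $K$ atoms produce at most $K$ features.

For the upper bound, take $a=\max(c,N)$, and let $\tilde\nu$ be the rate measure of $G_{\tau,m}$. Write $\tilde\Lambda$ for its total mass, and put $\tilde\lambda=\tilde\psi(N)$ and $\Delta=\tilde\Lambda-\tilde\lambda>0$. Since $a+N>b_a$, Lemma~\ref{lem:quad}(i) gives
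\[
\Delta=\int e^{-Np}\,\tilde\nu(dp)=\theta\log\frac{a+N}{c+N}+\theta\sum_i\frac{w_i}{x_i}e^{(1-(a+N)/b_a)x_i}\le\theta(1+H_m).
\]
Let $d=\lfloor4\Delta\rfloor$ and $Q(z)=\sum_{n=0}^d(\Delta z)^n/n!$. Define numbers $\sigma_i$ by
\[
\sum_{i\ge0}\sigma_iz^i=\frac{e^{-\Delta z}Q(z)}{1-z}.
\]
We first check that they are positive. The function $e^{-\Delta z}Q(z)$ has constant term $1$ and derivative $-\Delta^{d+1}z^de^{-\Delta z}/d!$. So the absolute values of its other coefficients sum to
\[
\int_0^1\frac{\Delta^{d+1}z^de^{\Delta z}}{d!}\,dz\le\frac{e^\Delta\Delta^{d+1}}{(d+1)!}\le e^\Delta\Big(\frac{e\Delta}{d+1}\Big)^{d+1}\le\Big(\frac{e^5}{256}\Big)^\Delta<1 .
\]
Each $\sigma_i$ is a partial sum of the coefficients of $e^{-\Delta z}Q(z)$, and hence $\sigma_i>0$.

Now draw $M\in\{0,\dots,K\}$ with
\[
\PP(M=j)\propto\sigma_{K-j}\,\tilde\Lambda^j/j!,
\]
and let $G'$ consist of $M$ independent atoms drawn from $P_0\otimes\tilde\nu/\tilde\Lambda$. Each atom is observed independently with probability $\tilde\lambda/\tilde\Lambda$. For $0\le k\le K$, therefore,
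\[
\PP_{G'}(D=k)\propto\frac{\tilde\lambda^k}{k!}\sum_{l=0}^{K-k}\sigma_{K-k-l}\frac{\Delta^l}{l!}
=\frac{\tilde\lambda^k}{k!}\,[z^{K-k}]\frac{Q(z)}{1-z}.
\]
The last coefficient lies in $[0,Q(1)]$, and equals $Q(1)$ when $k\le K-d$. So $D$ has the law of a $\mathrm{Poisson}(\tilde\lambda)$ variable conditioned on passing a randomized test that every value $k\le K-d$ passes. Its distance from $\mathrm{Poisson}(\tilde\lambda)$ is at most the probability of failing the test.

Given $D=k$, the $k$ features and their counts are i.i.d., with the same law under $G'$ and $G_{\tau,m}$. Hence
\[
d_N(G_{\tau,m},G')\le\PP_{G_{\tau,m}}(D>K-d)\le\PP(\Pi>K-d)+d_N(G,G_{\tau,m}).
\]
The upper bound follows from the triangle inequality, Theorem~\ref{thm:err} and $d\le4\theta(1+H_m)$.

For the last claim, take $m=K^2$, so that $H_m=O(\log K)$ and the term $8^{-m}$ is negligible. Stirling's formula gives $\log\PP(\Pi>k)=-k\log(k/(e\lambda))+O(\log k)$. Moving $k$ from $K$ to $K-O(\log K)$ changes this by $O(\log^2K)$.
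\end{proof}

Theorem~\ref{thm:cap} also gives a rule for choosing $K$ that is valid for every $N$. Let $k(\eps)$ be the least integer $k$ with $\PP(\Pi>k)\le\eps$, and take $m=\lceil\log_8(28\theta/\eps)\rceil$ for small $\eps$. The smallest truncation level that achieves accuracy $\eps$ then lies between $k(\eps)$ and $k(\eps/2)+4\theta\log\log(1/\eps)+O(1)$, where the constant depends only on $\theta$.

\section{Conclusion}
We have shown that the infinite tail of the gamma process stick-breaking construction can be replaced by finitely many explicit rounds. This makes the error doubly exponentially small in the expected number of atoms. The rate and its constant are optimal among all finite priors, and a variant attains the optimal factorial rate at a fixed truncation level.

Like earlier truncation bounds, our guarantees concern the latent counts and any data generated from them. They do not assert that the weights, which are discrete in the closing rounds, are close in total variation to those of the gamma process. We have not studied how variational algorithms built on these priors perform in practice, and leave this to future work.

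\end{document}
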